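\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\init}{\mathit{Init}}
\newcommand{\safe}{\mathit{Safe}}
\newcommand{\goal}{\mathit{Goal}}
\newcommand{\C}{\mathcal C}
\newcommand{\Q}{\mathcal Q}
\newcommand{\PP}{\mathcal P}
\newcommand{\WW}{\mathcal W}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{\bf Controller Synthesis without Proof Templates for Piecewise Lipschitz Systems: Deciding the Robust Nondegenerate Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a sound synthesis algorithm for discrete-time piecewise Lipschitz systems with compact state and input spaces, polyhedral regions, a fixed finite sensor and an $\omega$-regular specification. It handles look-up tables as well as controllers with memory. A negative answer excludes every controller in the chosen class, whatever form its correctness proof might take. Suppose that the regions have no isolated points, and that the same holds for the input set when memory is allowed. Then the algorithm terminates if and only if solvability is unchanged by all uniformly small, possibly discontinuous, perturbations of the dynamics. Under the same assumption on isolated points, the distance to the nearest system with the opposite answer is computable to any precision. For piecewise affine systems, the cost in terms of the input length and the number of bits of precision is polynomial space for tables and doubly exponential time for controllers with memory. We prove corresponding lower bounds.
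\end{abstract}

\section{Introduction}
\label{sec:intro}

A synthesis algorithm is complete for a class of problems if it settles each of them, by producing a controller or by showing that there is none. Huang, Wang, Mitra, Dullerud and Chaudhuri~\cite[Theorem~7]{huang} state a result of this kind for reach-avoid control of piecewise linear systems by look-up tables. Their completeness is relative to a robustness assumption and to a proof template. The template asks for a rank that is constant on each cell of the table and drops within $k$ steps. To see what it leaves out, consider
\begin{equation}
\label{eq:example}
x_{t+1}=\min\{x_t+u_t,1\},\qquad u_t\in[0,\tfrac1{2k}],\qquad x_0\in[0,0.1],
\end{equation}
with the table cells $[0,0.9)$ and $[0.9,1]$, the second being the goal. The largest input reaches the goal, even under small disturbances. Yet the state is still in the first cell after $k$ steps, so the template contains no proof. A negative answer relative to the template therefore says little about the control problem itself.

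In this paper we remove the template. We call an instance \emph{nondegenerate} if its regions have no isolated points and, for controllers with memory, neither has its input set. For such instances Theorem~\ref{thm:main} improves on~\cite{huang} as follows.
\begin{enumerate}
\item A negative answer rules out all tables or, if memory is allowed, all causal controllers that use the given sensor. The dynamics may be piecewise Lipschitz, and the specification may be any $\omega$-regular property.
\item Termination needs only that the \emph{answer} be stable under perturbation. Each perturbed system may have its own controller, whereas~\cite{huang} assumes a common controller and a common rank. This weaker condition is also necessary for our algorithm to terminate.
\item With no robustness assumption, the distance to the nearest system with the opposite answer is computable.
\end{enumerate}
For reach-avoid tables under a common-controller assumption as in~\cite{huang}, nondegeneracy is not needed (Proposition~\ref{prop:ra}).

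Our perturbations are time-invariant and uniformly small, but they may be discontinuous in the state and the input. The definitions in~\cite{huang} suggest perturbations that are affine on each location, although the proof of Lemma~6 there uses non-affine ones. Some such enlargement is unavoidable: with affine perturbations alone, no algorithm has the stated completeness property (Proposition~\ref{prop:affine}).

The main difficulty is to turn a verdict about a nondeterministic abstraction into a verdict about one deterministic system near the given one. We need two constructions. The first is a single perturbation that defeats all controllers, including those designed with full knowledge of it. The second is a single perturbation that helps one controller from all initial states, although a trajectory may return to the initial set and the dynamics cannot see the time.

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:rules} gives the finite rules and the two constructions. Section~\ref{sec:algorithm} contains the algorithm, the main theorem and the complexity bounds, and Section~\ref{sec:limits} shows that two of our assumptions cannot simply be dropped.

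\section{Related Work}
\label{sec:related}

The scheme of refining a strengthened and a weakened problem side by side is taken from~\cite{huang}. There the weakened problem under-approximates successor sets. Ours keeps the over-approximation and lets the system choose a favorable successor. Optimistic abstractions of this sort appear in three-valued games~\cite{alfaro} and in the losing sets of Nilsson and Ozay~\cite{nilsson}. What we add is that they measure, up to the grid error, the distance to a solvable system.

The closest completeness results in control are those of Liu~\cite{liu} and of Li and Liu~\cite{li}. They construct a state feedback whenever a sufficiently robust one exists. When such a procedure fails, it excludes robust controllers and leaves the nominal problem open. For output feedback, Majumdar, Ozay and Schmuck~\cite{mos} prove completeness relative to the existence of a suitable finite abstraction. We certify both answers, under a condition on the system alone. Our soundness argument is the standard one for abstractions~\cite{reissig}.

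Recent certificate-based work includes converse theorems for reach-avoid problems~\cite{xue} and a semi-complete template method for polynomial games~\cite{chatterjee}. Disturbance margins have been studied for finite-horizon specifications~\cite{resilient} and for a given symbolic controller~\cite{aitsi}. The margin computed here concerns an infinite horizon and all controllers in the class, and it also measures how far an unsolvable instance is from solvability.

In verification, the idea that robustness yields decidability goes back to Fr\"anzle~\cite{franzle} and to Asarin and Bouajjani~\cite{asarin}. Blanc and Bournez~\cite{bb} and Blanc~\cite{blanc} show that quantitatively robust reachability is PSPACE-complete, and our bound for tables is a synthesis counterpart. Neumann~\cite{neumann} decides all robust instances of the escape problem for one point under a continuous map, by realizing an abstract path as an orbit of a nearby map. We use that device and the same notion of completeness. His problem has no controller. On the other hand his perturbations are continuous, so our theorem does not contain his.

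Our first construction is a horseshoe in the sense of Smale~\cite{smale}. The treatment of finite games with partial observation, including the hidden-position argument in our lower bound, follows Reif~\cite{reif} and Rintanen~\cite{rintanen}.

\section{Preliminaries and Background}
\label{sec:prelim}

\paragraph*{Sets and Functions}
We write $|\cdot|$ for the maximum norm and $d(f,g)=\sup|f-g|$. A set is \emph{semilinear} if it is given by a Boolean combination of linear inequalities with rational coefficients. Emptiness of such a set is decidable, and its rational points are dense in it. If it is infinite, it contains a segment with distinct rational endpoints.

\paragraph*{Plants and Feedback}
Fix nonempty compact semilinear sets $X\subseteq\mathbb R^n$ and $U\subseteq\mathbb R^m$. A \emph{plant} is any map $X\times U\to X$. We are given a finite partition $\Q$ of $X$ into semilinear \emph{regions}, a coarser partition $\C$ called the \emph{sensor}, and a nonempty union of regions $\init$. The \emph{observation} of a state is the member of $\C$ containing it.

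The nominal plant $f$ is $L$-Lipschitz on $Q\times U$ for each $Q\in\Q$, with a known rational $L\ge1$. Its values at rational points can be computed to any precision. It may jump between regions. Rational piecewise affine systems are the main example.

A \emph{dynamic controller} is any map $\kappa:\C^+\to U$ from observation histories to inputs. A \emph{table} is a controller that depends on the last observation only. One of these two classes is fixed as part of the instance, and ``controller'' means a member of that class.

\paragraph*{The Control Problem}
The \emph{trace} of a sequence of states is the sequence of their regions. A specification is a set $\Phi\subseteq\Q^\omega$ given by a deterministic parity automaton. The \emph{reach-avoid} specification, for unions of regions $\safe$ and $\goal$, asks that all states be in $\safe$ and some state be in $\goal$.

\begin{definition}
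A controller \emph{solves} a plant $g$ if every closed-loop trajectory $x_{t+1}=g(x_t,u_t)$ from $\init$ has its trace in $\Phi$. The plant is \emph{solvable} if some controller solves it. An instance is \emph{nondegenerate} if no region has an isolated point and, in the case of dynamic controllers, $U$ has no isolated point.
\end{definition}

A finite union of convex sets, each with more than one point, has no isolated points. Note that finite input sets are allowed for tables.

\paragraph*{Perturbations and Margins}
A \emph{perturbation} of $f$ is a plant $g$ obtained by replacing $f$, on each of finitely many disjoint semilinear subsets of $X\times U$, by a rational affine map. Its \emph{size} is $d(f,g)$. If $f$ is piecewise affine, so are its perturbations.

\begin{definition}
With $g$ ranging over perturbations of $f$ and $\inf\emptyset=\infty$, let
\[
\rho^+=\inf\{d(f,g): g\text{ is unsolvable}\},\qquad
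\rho^-=\inf\{d(f,g): g\text{ is solvable}\}.
\]
The \emph{margin} is $\rho=\rho^+-\rho^-$. The instance is \emph{robust} if $\rho\ne0$.
\end{definition}

Taking $g=f$ shows that one of $\rho^\pm$ is zero. Thus an instance is robust exactly when all sufficiently small perturbations have the same answer as $f$.

\paragraph*{Automata}
We use the following known facts; see~\cite{gtw} for those without a separate citation. The language of a deterministic parity automaton and its complement have B\"uchi automata of polynomial size. A nonempty B\"uchi automaton accepts an ultimately periodic word, and nonemptiness is decidable in nondeterministic logarithmic space. A B\"uchi automaton with $q$ states can be converted to a deterministic parity automaton with $2^{O(q\log q)}$ states and $O(q)$ priorities~\cite{piterman}. Its complement has a B\"uchi automaton whose states have $\poly(q)$ bits and whose transitions can be checked in polynomial time~\cite{kv}. A parity game of size $N$ with $p$ priorities can be solved, with positional strategies, in time $N^{O(p)}$.

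\section{Constraint-based Synthesis}
\label{sec:rules}

We pose two finite problems on one graph. We show that they are sound and decidable, and then that their outcomes are witnessed by perturbations of $f$.

\subsection{The Cell Graph}

Fix a rational $h>0$ and put $r=h/(4L)$. A \emph{state cell} $P$ is a nonempty intersection of a region with an open ball of radius $r$ and center $z_P\in r\mathbb Z^n$. An \emph{input cell} is a nonempty intersection of $U$ with such a ball in $\mathbb R^m$. These cells form finite covers $\PP$ of $X$ and $\WW$ of $U$. They may overlap. Since the balls are open, every cell of a set without isolated points is infinite. A state cell has a well-defined region and observation, and it is \emph{initial} if it lies in $\init$.

On $P\times W$ the map $f$ varies by at most $2Lr=h/2$. Evaluating it at one rational point gives a rational vector $c(P,W)$ within $h$ of all its values there. Put $w(P,W,P')=|z_{P'}-c(P,W)|$. Then
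\begin{equation}
\label{eq:weight}
\Bigl|\,|x'-f(x,u)|-w(P,W,P')\Bigr|\le2h
\qquad\text{for all }x\in P,\ u\in W,\ x'\in P'.
\end{equation}
For $\theta\ge2h$, the graph $G_\theta$ has vertex set $\PP$, and its edges are the triples $(P,W,P')$ with $w(P,W,P')\le\theta$. Since $f$ maps into $X$, every pair $(P,W)$ has a successor.

An \emph{abstract controller} $\alpha$ is a controller of the chosen class with values in $\WW$. An \emph{$\alpha$-path} is an infinite sequence of edges $(P_t,W_t,P_{t+1})$ in which $W_t$ is the value of $\alpha$ on the observations of $P_0,\dots,P_t$. Its trace is the sequence of the regions of the $P_t$.

\subsection{Strengthened and Weakened Rules}

A trajectory under a table starts afresh each time it visits $\init$. For tables we therefore let $\Phi^*$ be the set of words in which every suffix beginning with an initial region belongs to $\Phi$. The complement of $\Phi^*$ has a B\"uchi automaton of polynomial size, which guesses an offending suffix. For dynamic controllers we let $\Phi^*=\Phi$. The two problems are defined in Figure~\ref{fig:rules}.

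\begin{figure}[ht]
\centering
\fbox{\parbox{.9\textwidth}{
$\Pi^s(\theta)$: there is an abstract controller $\alpha$ such that, from each initial cell, \emph{every} $\alpha$-path in $G_\theta$ has its trace in $\Phi$.

\medskip
$\Pi^w(\theta)$: there is an abstract controller $\alpha$ such that, from each initial cell, \emph{some} $\alpha$-path in $G_\theta$ has its trace in $\Phi^*$.
}}
\caption{The strengthened and the weakened problem.}
\label{fig:rules}
\end{figure}

For reach-avoid tables both are SMT problems. One looks for $\alpha$, sets $A\subseteq B\subseteq\PP$ and a rank $V:\PP\to\mathbb N$ such that
\begin{enumerate}
\item[(a)] $A$ contains the initial cells, and the cells of $B$ lie in $\safe$;
\item[(b)] for $P\in B$, every (some) $\alpha$-successor of $P$ is in $B$;
\item[(c)] for $P\in A$ outside $\goal$, every (some) $\alpha$-successor $P'$ has $P'\in A$ and $V(P')<V(P)$.
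\end{enumerate}
With ``every'' these constraints imply $\Pi^s$. With ``some'' they imply $\Pi^w$, by following (c) when it applies and (b) otherwise. Conversely, given $\Pi^s$, let $B$ be the reachable cells, $A$ those reachable without an earlier visit to $\goal$, and $V$ the longest time to $\goal$. Given $\Pi^w$, let $B$ be the cells with an infinite safe path, $A$ those that can reach $\goal$ within $B$, and $V$ the shortest time to do so.

\begin{lemma}[Soundness]
\label{lem:sound}
Let $\delta\ge0$.
\begin{enumerate}
\item[(i)] If $\Pi^s(\delta+2h)$ holds, one controller enforces $\Phi$ on all sequences in $X$ that start in $\init$ and satisfy $|x_{t+1}-f(x_t,u_t)|\le\delta$. In particular it solves every plant within $\delta$ of $f$.
\item[(ii)] If some plant within $\delta$ of $f$ is solvable, then $\Pi^w(\delta+2h)$ holds.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\alpha$ witness $\Pi^s$, and apply a fixed rational input $u_W\in W$ whenever $\alpha$ selects $W$. Given a resulting sequence, choose cells $P_t\ni x_t$. By~\eqref{eq:weight} they form an $\alpha$-path from an initial cell, and it has the same trace.

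(ii) Let $\kappa$ solve the plant, and obtain $\alpha$ by replacing each value of $\kappa$ by an input cell containing it. For an initial cell $P_0$, take the closed-loop trajectory from any $x_0\in P_0$ and choose cells $P_t\ni x_t$ for $t\ge1$. By~\eqref{eq:weight} this gives an $\alpha$-path, with trace in $\Phi$. If $\kappa$ is a table, each suffix of the trajectory that starts in $\init$ is itself a closed-loop trajectory from $\init$. So the trace is in $\Phi^*$.
\end{proof}

\begin{lemma}
\label{lem:finite}
For rational $\theta\ge2h$ both problems are decidable. If $\Pi^s(\theta)$ holds, one can compute a witness $\alpha$ with finite memory. If $\Pi^w(\theta)$ holds, one can compute a witness whose paths are ultimately periodic. For dynamic controllers, given $G_\theta$, this takes time $2^{\poly(N)}$, where $N$ is $|\PP|+|\WW|$ plus the size of the automaton for $\Phi$.
\end{lemma}
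\begin{proof}
There are finitely many abstract tables. For each table and each initial cell, the condition in either problem is an emptiness or nonemptiness test for a product B\"uchi automaton.

Consider dynamic controllers. A B\"uchi automaton of size $\poly(N)$ reads a word over $\C\times\WW$ and guesses a matching path from an initial cell whose trace is outside $\Phi$. Determinize it, and consider the game in which an opponent picks observations and the controller answers with input cells. An abstract controller witnesses $\Pi^s$ exactly when it forces the play to be rejected. Solving this parity game decides $\Pi^s$ in the stated time and gives a finite-memory witness.

Let $I$ be the set of initial cells. The problem $\Pi^w$ holds exactly when there is a family of paths, one from each $i\in I$ and all with traces in $\Phi$, that is consistent in this sense: two paths with the same observations through time $t$ use the same input cell at time $t$. Indeed, such a family defines $\alpha$ on the histories that occur in it, and the other values are arbitrary. Read the family as one word over $(\PP\times\WW)^I$. A B\"uchi automaton checks it by storing the last letter, the pairs of paths not yet distinguished by an observation, a B\"uchi state for each path, and a counter that cycles through the $|I|$ acceptance conditions. This automaton has size $2^{\poly(N)}$. If it is nonempty, it accepts an ultimately periodic family.
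\end{proof}

\subsection{Worst-Case and Best-Case Perturbations}

The next two lemmas are converses of Lemma~\ref{lem:sound}, up to the grid error. In the first, a whole path of the graph is stored in the initial state, at a scale that the sensor cannot resolve.

\begin{lemma}
\label{lem:worst}
If the instance is nondegenerate and $\Pi^s(\theta)$ fails, one can construct an unsolvable perturbation of size at most $\theta+2h$.
\end{lemma}
\begin{proof}
Each state cell $P$ is infinite, so it contains a closed segment $I_P$. For each edge $e=(P,W,P')$ of $G_\theta$ choose a closed subsegment $J_e\subseteq I_P$, in such a way that all the $J_e$ are pairwise disjoint. Short segments around distinct points will do. All segments are taken with distinct rational endpoints. Let $a_e$ be a rational affine map with $a_e(J_e)=I_{P'}$. Define
\[
g(x,u)=a_e(x)\quad\text{for }(x,u)\in J_e\times W,\ e=(P,W,P'),
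\]
and $g=f$ elsewhere. By~\eqref{eq:weight}, $g$ is a perturbation of size at most $\theta+2h$.

Let $\kappa$ be any controller, and obtain $\alpha$ by replacing each of its values by an input cell containing it. Since $\Pi^s(\theta)$ fails, some $\alpha$-path $e_t=(P_t,W_t,P_{t+1})$ from an initial cell has its trace outside $\Phi$. The sets
\[
K_t=\{x\in J_{e_0}: a_{e_{j-1}}\circ\dots\circ a_{e_0}(x)\in J_{e_j}\text{ for }1\le j\le t\}
\]
are compact and nested. They are nonempty because $a_{e_j}(J_{e_j})\supseteq J_{e_{j+1}}$ for all $j$. Take $x_0\in\bigcap_tK_t\subseteq\init$ and define $x_{t+1}=a_{e_t}(x_t)$, so that $x_t\in J_{e_t}\subseteq P_t$.

We claim that this is the trajectory of $g$ under $\kappa$. If it is so through time $t$, then $\kappa$ has seen the observations of $P_0,\dots,P_t$. Hence $u_t\in W_t$ and $g(x_t,u_t)=x_{t+1}$, which proves the claim. The trace is outside $\Phi$, so $\kappa$ does not solve $g$.
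\end{proof}

In the second lemma the plant follows prescribed paths. A point in the middle of one path may also be an initial state, and then it has two roles. For tables, $\Phi^*$ makes the roles compatible. A dynamic controller can tell the plant which role applies, by a slight change of its first input.

\begin{lemma}
\label{lem:best}
If the instance is nondegenerate and $\Pi^w(\theta)$ holds, one can construct a solvable perturbation of size at most $\theta+2h$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:finite} there are $\alpha$ and ultimately periodic $\alpha$-paths $(P^i_t,W^i_t,P^i_{t+1})_t$, one from each initial cell $i$, with traces in $\Phi^*$. Choose $1\le a<T$ so that all of them have period $T-a$ from time $a$ on. Since state cells are infinite, we can choose rational points $x^i_t\in P^i_t$, for all $i$ and $1\le t<T$, that are pairwise distinct. Let $Z$ be the set of these points, and put $x^i_T=x^i_a$. For $x\in\init$, let $i(x)$ be the first initial cell containing $x$ in some fixed order.

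Choose rational inputs $u_W,u'_W\in W$ for each $W\in\WW$, and a set $D$, as follows. For tables, take $u'_W=u_W$ and $D=\init\setminus Z$. For dynamic controllers, take all $2|\WW|$ inputs distinct and $D=\init$; this is possible because input cells are then infinite. Define
\begin{align*}
g(x^i_t,u_{W^i_t})&=x^i_{t+1} &&(1\le t<T),\\
g(x,u'_{W^i_0})&=x^i_1 &&(x\in D,\ i=i(x)),
\end{align*}
and $g=f$ elsewhere. In both cases the two lines have disjoint domains. By~\eqref{eq:weight}, $g$ is a perturbation of size at most $\theta+2h$.

When $\alpha$ selects $W$, let $\kappa$ apply $u'_W$ at time $0$ and $u_W$ at later times. In the table case $\kappa$ is a table. By induction, the trajectory from $x\in D$ runs through the cells of path $i(x)$, so its trace is in $\Phi$. There remain the states $x^i_t\in Z\cap\init$ in the table case. The trace from such a state is a suffix of the trace of path $i$ that begins with an initial region. It is in $\Phi$ by the definition of $\Phi^*$.
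\end{proof}

\section{Synthesis Algorithm}
\label{sec:algorithm}

Algorithm~\ref{alg:main} solves the two problems at the threshold $3h$ and halves $h$ until one of them is conclusive.

\begin{algorithm}[ht]
\textbf{input:} $f$, $\Q$, $\C$, $\init$, $\Phi$ and the controller class\;
\For{$h=1,\frac12,\frac14,\dots$}{
\lIf{$\Pi^s(3h)$ holds}{\Return the controller from Lemmas~\ref{lem:sound} and~\ref{lem:finite}}
\lIf{$\Pi^w(3h)$ fails}{\Return $\bot$}
}
\caption{Synthesis without a proof template}
\label{alg:main}
\end{algorithm}

\subsection{Soundness and Completeness}

\begin{theorem}
\label{thm:main}
Algorithm~\ref{alg:main} is sound on every instance. A controller returned in round $h$ has finite memory and solves every plant within $h$ of $f$. If $\bot$ is returned in round $h$, no plant within $h$ of $f$ is solvable. On nondegenerate instances the following also hold.
\begin{enumerate}
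\item[(i)] The algorithm terminates if and only if the instance is robust, and then at the latest in the first round with $5h<|\rho|$. Each inconclusive round yields a solvable and an unsolvable perturbation, both of size at most $5h$.
\item[(ii)] Whether or not the instance is robust, one can decide if $\rho^+$ or $\rho^-$ is infinite, and compute the finite values to any precision. These values do not change if arbitrary plants are admitted as perturbations.
\item[(iii)] If $0\le\delta<\rho$, a single finite-memory controller of the chosen class enforces $\Phi$ on all sequences in $X$ that start in $\init$ and satisfy $|x_{t+1}-f(x_t,u_t)|\le\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Soundness.} Apply Lemma~\ref{lem:sound} with $\delta=h$. By Lemma~\ref{lem:finite} each round is effective and the controller has finite memory.

\emph{Completeness.} If the algorithm stops in round $h$, soundness gives $|\rho|\ge h$. If it does not, then $\Pi^s(3h)$ fails and $\Pi^w(3h)$ holds. Lemmas~\ref{lem:worst} and~\ref{lem:best} give the two perturbations, and so $|\rho|\le5h$. This proves (i).

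\emph{The margin.} Fix $h$. Let $\theta^+$ be the least $\theta\ge2h$ at which $\Pi^s$ fails, and $\theta^-$ the least at which $\Pi^w$ holds, with the value $\infty$ if there is none. Only $2h$ and the finitely many weights need to be tested, so $\theta^\pm$ are computable. Let $\bar\rho^\pm$ be defined like $\rho^\pm$, but over all plants. Lemmas~\ref{lem:sound}, \ref{lem:worst} and~\ref{lem:best} give
\[
\theta^\pm-2h\ \le\ \bar\rho^\pm\ \le\ \rho^\pm\ \le\ \theta^\pm+2h .
\]
Since $h$ is arbitrary, (ii) follows.

\emph{A common controller.} Choose $h$ with $\delta+4h<\rho=\rho^+$. By Lemma~\ref{lem:worst}, $\Pi^s(\delta+2h)$ cannot fail. Lemmas~\ref{lem:sound} and~\ref{lem:finite} now give (iii).
\end{proof}

Part (iii) exchanges two quantifiers. If each time-invariant perturbation in a ball has its own controller, then one controller serves any smaller concentric ball, even against time-varying disturbances. Part (i) is the most that can be asked of a method whose verdicts tolerate a small uniform error in the model, since for $\rho=0$ both answers occur arbitrarily close to $f$.

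\subsection{Reach-Avoid Tables with Isolated Points}

We now return to the problem of~\cite{huang}, where isolated points are allowed. Fix $k\ge1$ and a rank $V:\C\to\mathbb N$ that vanishes exactly on the members of $\C$ contained in $\goal$. Let $\Phi_V$ require, for all $t$,
\[
x_t\in\safe,\qquad V(x_{t+1})\le V(x_t),\qquad V(x_t)>0\Rightarrow V(x_{t+k})<V(x_t).
\]
We read the rank rules R5 and R6 of~\cite{huang} as applying at every state of the invariant, which is how the soundness proof there uses them. Then a table and $V$ satisfy R1--R6 for some invariant exactly when the table solves the plant for $\Phi_V$. One can take the reachable set as the invariant.

\begin{prop}
\label{prop:ra}
Consider tables, and let $\Phi$ be the reach-avoid specification or some $\Phi_V$. The instance may be degenerate. Algorithm~\ref{alg:main} terminates if, for some $\epsilon>0$, one table solves all perturbations of size at most $\epsilon$, or none of these perturbations is solvable.
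\end{prop}
\begin{proof}
Consider a round with $7h\le\epsilon$. Choose a rational point $y_P$ in each state cell, and let $Z$ be the set of these points. For an abstract table $\alpha$, write $\alpha(y)$ for its value on the observation of $y$. Form a graph on $Z$ with an arc $y_P\to y_{P'}$ for each edge $(P,\alpha(y_P),P')$ of $G_{3h}$. Every vertex has a successor, and each $\alpha$-path gives a path in $Z$ with the same trace. For a choice of successors $\sigma:Z\to Z$, let $g_\sigma$ equal $\sigma(y)$ on $\{y\}\times\alpha(y)$ and $f$ elsewhere. By~\eqref{eq:weight} its size is at most $5h$.

Suppose first that a table $\kappa$ solves all perturbations of size at most $\epsilon$, but $\Pi^s(3h)$ fails. Take $\alpha$ with $\kappa(C)\in\alpha(C)$ for all $C\in\C$. Some path in $Z$ from $\init$ violates $\Phi$. We show that some $\sigma$ generates such a path, so that $\kappa$ fails on $g_\sigma$, a contradiction. If an unsafe vertex is reachable, follow a simple path to it. For reach-avoid, the remaining case is a path that never meets $\goal$; follow it to its first repeated vertex and close the loop. For $\Phi_V$, if an arc that increases the rank is reachable, follow a simple path to its tail and then take the arc. Otherwise the ranks along the violating path do not increase, and $k+1$ consecutive vertices have the same rank $a>0$. Erase the loops in the part of rank above $a$. Then follow the part of rank $a$ for $k$ steps, closing a loop earlier if a vertex repeats.

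Suppose next that no perturbation of size at most $\epsilon$ is solvable, but $\alpha$ witnesses $\Pi^w(3h)$. Call an infinite path in $Z$ admissible if it stays in $\safe$ (for reach-avoid) or satisfies $\Phi_V$ (for $\Phi_V$). Suffixes of admissible paths are admissible. At each vertex $y$ that has an admissible path, choose one that minimizes the time to $\goal$, respectively to the first drop of the rank, and let $\sigma(y)$ be its second vertex. Define $\sigma$ arbitrarily elsewhere. When this minimal time is finite, it decreases at each step of $\sigma$ until the event occurs. Hence the $\sigma$-path from every vertex of $Z\cap\init$ satisfies $\Phi$. For $x\in\init\setminus Z$, let $P$ be the first cell containing $x$, and redefine $g_\sigma$ to be $\sigma(y_P)$ on $\{x\}\times\alpha(x)$. Since $|f(x,u)-f(y_P,u)|\le2h$, the size is now at most $7h$. Any table with values in the cells selected by $\alpha$ solves this perturbation, a contradiction.
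\end{proof}

Only the order and the zero set of $V$ matter, so there are finitely many specifications $\Phi_V$. Run the algorithm on all of them in parallel, and stop when one run returns a table or all have returned $\bot$. For semilinear data, with the reading of the rules above and with our perturbations, this gives the conclusion of~\cite[Theorem~7]{huang}. Run on the reach-avoid specification itself, the algorithm also solves instances such as~\eqref{eq:example}.

\subsection{Complexity}

Here $f$ is rational and affine on each $Q\times U$, and $s$ is the length of the instance, with the regions listed explicitly. The dimension is part of the input.

\begin{theorem}
\label{thm:complexity}
On nondegenerate piecewise affine instances with $|\rho|\ge2^{-j}$, $j\in\mathbb N$, Algorithm~\ref{alg:main} can be run in space $\poly(s+j)$ for tables and in time $2^{2^{\poly(s+j)}}$ for dynamic controllers. Conversely, consider nondegenerate piecewise affine reach-avoid instances with $|\C|=2$ and $|\rho|\ge1/s$.
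\begin{enumerate}
\item[(i)] For tables, deciding solvability of these instances is PSPACE-hard.
\item[(ii)] For dynamic controllers, there is $c>0$ such that no algorithm that is sound on all piecewise affine instances settles all sufficiently large instances of this kind within $2^{2^{s^c}}$ steps.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Upper bounds.} The algorithm stops by the round $h=2^{-j-3}$. A state cell is named by a region and a grid point, and an input cell by a grid point, using $\poly(s+j)$ bits. Nonemptiness of a cell, a rational point in it and the weights can be computed in polynomial space. Thus $N\le2^{\poly(s+j)}$, and Lemma~\ref{lem:finite} gives the bound for dynamic controllers. An abstract table has polynomial length, so we can enumerate tables and initial cells. The states of the product automata also have polynomial length, so by Savitch's theorem each emptiness test takes polynomial space.

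\emph{Programs as plants.} A \emph{loop program} has bits $b_1,\dots,b_p$, initially zero, and $R$ instructions that are executed cyclically forever. An instruction assigns to one bit a Boolean function of two bits, an input bit, or an adversarial coin. Every bit is assigned in every cycle, which can be arranged by adding instructions $b_i:=b_i$. The controller sees only $b_1$. It wins if $b_2$ eventually becomes $1$ for every sequence of coins.

Represent the program on $X=[0,1]^{p+3}$, with $U=[0,1]$. Each bit has a coordinate, which is read as $1$ when it is at least $1/2$. A counter coordinate is divided into $R$ equal intervals, one for each instruction. There are also a coin coordinate $z$ and an idle coordinate. One step sets the counter to the midpoint of the next interval, executes the current instruction, and leaves the other coordinates unchanged. A Boolean instruction writes $0$ or $1$, and an input instruction writes $u$. A coin instruction sets $(b_i,z)$ to $(0,3z)$ if $z\le1/3$, to $(1,3z-2)$ if $z\ge2/3$, and to $(0,0)$ otherwise. This plant has at most $4R$ affine pieces.

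In $\init$ the bits are zero, the counter is at its first midpoint, and the last two coordinates are free. The sensor reads $b_1$, and we take $\safe=X$ and $\goal=\{b_2\ge1/2\}$. The regions are the common refinement of these sets and the affine pieces. None constrains the idle coordinate, so the instance is nondegenerate. By padding we may assume $s\ge4R$.

The nominal plant executes the program, with the input read as $1$ when $u\ge1/2$. Every sequence of coins comes from some $z$ in the middle-thirds Cantor set. So if the plant is solvable, the program can be won. Now take inputs in $\{0,1\}$ and any plant within $1/(4R)$ of the nominal one. The counter stays in the correct interval. Each bit is rewritten at least every $R$ steps, so it stays within $1/4$ of its correct value. The coordinate $z$ merely selects some sequence of coins. Hence a program that can be won gives $\rho\ge1/(4R)$. For a program without input and coin instructions, the same estimate gives $\rho\le-1/(4R)$ if $b_2$ never becomes $1$. One cycle of such a program can evaluate a circuit for one step of a polynomial-space machine, which proves (i).

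\emph{Controllers with memory.} Every language in 2EXPTIME is accepted by an alternating machine that uses $2^q$ tape cells, with $q$ polynomial in the input length~\cite{cks}. We may assume that it has two moves in each non-halting configuration and that all its computations halt. We build a loop program of polynomial size that simulates one move per cycle.

In the first cycle, $q$ hidden coins fix a tape position $\pi$. The program retains $\pi$, the symbol at $\pi$ (initialized from the input word), the head position, the machine state and a failure flag. In each cycle the controller names the symbol under the head and a move, and one public coin is written to $b_1$. If the head is at $\pi$ and the named symbol is wrong, the flag is set permanently. The program then performs a move for the named symbol, chosen by the controller in existential states and by the public coin in universal states. It updates the stored symbol if the head was at $\pi$. It sets $b_2$ when the machine accepts with the flag unset. After a halting state the simulation is frozen.

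If the machine accepts, the controller wins by naming true symbols and following an accepting strategy. Conversely, the observations do not depend on $\pi$, and so neither do the controller's outputs. The first false symbol would therefore be caught for one value of $\pi$. Hence a winning controller is truthful until the simulation halts. Fixing the unused public coins to $0$, it yields an accepting strategy.

By the time hierarchy theorem, some language is decidable in time $2^{2^{\ell^2}}$ on inputs of length $\ell$, but not in time $2^{2^\ell}$. The reduction gives instances with $\ell\le s\le\ell^D$ for a constant $D$ and all large $\ell$. Accepted words give $\rho\ge1/s$, and rejected words give unsolvable instances. Suppose that (ii) fails for $c=1/(2D)$. Run the offending algorithm for $2^{2^{\lceil\sqrt\ell\,\rceil}}$ steps, and accept if it reports solvability. This decides the language too quickly.
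\end{proof}

\section{Limits of the Approach}
\label{sec:limits}

We first show that robustness with respect to the coefficients of a piecewise affine system is not enough. The reason is that a system can test its own coefficients.

\begin{prop}
\label{prop:affine}
Suppose that robustness in~\cite[Definition~3]{huang} refers only to perturbations that are affine on each of the given locations. Then no sound algorithm for the problem of~\cite{huang} terminates on all robust instances with semilinear locations. This holds already for $U=\{0\}$, $\C=\{X\}$ and $\goal=X$.
\end{prop}
\begin{proof}
For such instances the rank is zero, and the rules R1--R6 are satisfiable exactly when all trajectories from $\init$ are safe. From a Turing machine one can compute a map $F$ of $[0,1]^2$ into itself, equal to a rational affine map $A_ly+b_l$ on each of finitely many semilinear pieces $Y_l$, a semilinear set $H$ and a rational point $y_0\notin H$, such that the orbit of $y_0$ meets $H$ exactly when the machine halts~\cite{kcg}.

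Let $X=[-1,1]^4$. For $S\subseteq[0,1]^2$ put $\widehat S=\{(\tau y,\tau,0):y\in S,\ 0<\tau\le\lambda\}$, and let
\[
f_l(y,\tau,z)=\lambda\,(A_ly+\tau b_l,\ \tau,\ z).
\]
Here $\lambda\in(0,1)$ is rational and so small that each $f_l$ maps $X$ into $X$. Assign five affinely independent rational points of $X$ to each $l$. List all these points as $p_1,\dots,p_J$, and choose them with distinct last coordinates in $(\lambda,1]$. If $p_j$ is assigned to $l$, let $p'_j=f_l(p_j)$. Finally, assign $p_{J+1}=(y_0,1,0)$ to the $l$ with $y_0\in Y_l$. These $2J+1$ points are distinct and have positive distance from the sets $\widehat Y_l$.

Location $l$ consists of $\widehat Y_l$ and the points assigned to $l$, and it has the dynamics $f_l$. Each $\{p'_j\}$ is a location with the constant dynamics $p_{j+1}$. The rest of $X$ is a sink location with the constant dynamics $(0,0,0,-1)$. Put $\init=\{p_1\}$ and $\safe=X\setminus\widehat H$. The nominal trajectory visits $p_1,p'_1,\dots,p_J,p'_J,p_{J+1}$ and then the points $\lambda^t(F^t(y_0),1,0)$, $t\ge1$. It is safe exactly when the machine does not halt.

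Suppose that the machine does not halt, and consider any sufficiently small affine perturbation. If its trajectory departs from the nominal one at or before $p_{J+1}$, it lands in the sink, where it stays and is safe. Otherwise the perturbed map of each location $l$ agrees with $f_l$ at five affinely independent points, so it equals $f_l$. The trajectory is then nominal forever, and again safe. Thus the instance is robust, with satisfiable rules. An algorithm as in the statement would therefore return a controller exactly when the machine does not halt. This would make non-halting recursively enumerable.
\end{proof}

Lemma~\ref{lem:best} used two nearby inputs to mark the start of a run. Without an assumption on $U$, part (ii) of Theorem~\ref{thm:main} is false.

\begin{prop}
\label{prop:finite}
For dynamic controllers and $U=\{0,1\}$, no algorithm distinguishes $\rho^-\le1/10$ from $\rho^-\ge1/2$. This holds even for a fixed affine plant and regions without isolated points.
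\end{prop}
\begin{proof}
It is undecidable whether a Turing machine, started on a blank one-way tape, visits only finitely many cells. We may assume that it never leaves the left end and that halting configurations repeat. Let $\Sigma$ consist of the usual letters for configurations, a separator $\#$, a start letter $\triangleright$ and a dummy letter $*$. Let $\nu(a,b,c)$ be the next content of a cell that holds $b$ between $a$ and $c$. Here $\triangleright$ is treated as $\#$. A separator stays $\#$, except that $\nu$ is undefined if the head moves onto it. The value is $*$ if any argument is $*$.

Let $X=\init=[0,1]^2$, $\C=\{X\}$ and $f((y,z),u)=(1/2,u)$. Divide the range of $y$ into intervals labeled by the letters of $\Sigma$, each meeting $(0.4,0.6)$ in an interval of positive length. A region records this letter and whether $z\ge1/2$. For any plant $g$ with $d(f,g)<1/2$, the trace thus shows a word $v_0v_1\cdots$ over $\Sigma$ together with all inputs. Let $\Phi$ be the $\omega$-regular property with these three conditions:
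\begin{enumerate}
\item[(a)] the input $1$ is used, first at some time $T\ge3$;
\item[(b)] $v_T=\nu(v_0,v_1,v_2)$;
\item[(c)] if $v_0=\triangleright$, then $v_1\cdots v_{T-1}$ is the initial configuration on $T-2$ cells, followed by $\#$.
\end{enumerate}

Suppose that such a plant $g$ is solvable. The controller observes nothing, so $T$ is the same for all initial states, and $v_0,\dots,v_T$ are produced under the input $0$. Since every state is initial, each orbit of $g(\cdot,0)$ satisfies $v_{t+T}=\nu(v_t,v_{t+1},v_{t+2})$ for all $t$. An orbit that starts with $\triangleright$ then spells the entire computation on $T-2$ cells. So $\rho^-\ge1/2$ if the machine visits infinitely many cells.

If it visits finitely many, this word exists for some $T$ and is ultimately periodic. For the positions $t\ge1$ up to the end of the first period, choose distinct rational values of $y$ in $(0.4,0.6)$ with the corresponding letters. Send the $\triangleright$-interval to the first value and each value to the next, closing the period. Send every other $y$ to one point of $(0.4,0.6)$ labeled $*$, and keep $z^+=u$. The input sequence $0^T1^\omega$ solves this perturbation, so $\rho^-\le1/10$.
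\end{proof}

\section{Conclusion}
\label{sec:conc}

For nondegenerate instances, the universal and the existential reading of one finite graph measure the distances to the nearest unsolvable and the nearest solvable system. This gives a synthesis algorithm that needs no proof template and stops exactly when the answer is stable. The results are theoretical, and we have not implemented the algorithm.

The class of perturbations cannot be reduced to affine ones. We do not settle the intermediate case of piecewise affine systems with perturbations that are continuous on each region. The construction in Lemma~\ref{lem:best} may tear a connected initial set apart, so that case appears to need topological information that the cell graph does not record.

\end{document}
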